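\documentclass[11pt, twoside, a4paper]{article}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Model Selection Consistency\\ for Cointegrating Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the adaptive Lasso selects the correct variables in a cointegrating regression with growing numbers of $I(1)$ and $I(0)$ candidates, which is the main theorem of \citet{mendes2011}. The statement has to be corrected first: its printed hypotheses contradict each other, and it is false if one only removes the contradiction. When the number of relevant variables is bounded, we prove it under the hypotheses that the original argument uses. When that number grows, we state a further condition and show by counterexamples that neither of its two parts can be deleted. The result covers the whole range of dimensions claimed originally, under the same moment and mixing conditions. The proof uses one eigenvalue bound in place of approximations to the inverse Gram matrix and the residual projection. Asymptotic equivalence with the oracle OLS estimator follows at once.
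\end{abstract}

\section{Introduction}

Economic data sets often contain more candidate regressors than observations, and many of these regressors have unit roots. A common way of choosing among them is to penalize least squares. The Lasso of \citet{tibshirani1996} uses an $\ell_1$ penalty, and the adaptive Lasso of \citet{zou2006} gives each coefficient its own data-dependent weight $\omega_j$:
\[
\hat\theta=\arg\min_\theta\ |Y-W\theta|^2+\lambda\sum_j\omega_j|\theta_j|.
\]
Whether the right variables are selected can be read from the Karush--Kuhn--Tucker (KKT) conditions. These lead to ``irrepresentable'' conditions, which restrict the regression of the irrelevant variables on the relevant ones \citep{zhaoyu2006,wainwright2009,vdg2011}.

This theory has been carried over to several time series models. \citet{medeirosmendes2016} treat high-dimensional stationary regressions; \citet{kock2016} treats autoregressions that may have a unit root; \citet{leeshigao2022} and \citet{gonzalopitarakis2025} allow a fixed number of integrated regressors; \citet{smeekeswijler2021} let the dimension grow in an error correction model whose innovations are martingale differences with more than four moments; and \citet{chenetal2026} study folded concave penalties for linear processes with sub-exponential innovations. The setting of \citet{mendes2011} differs from all of these. It combines growing numbers of $I(1)$ and $I(0)$ candidates with polynomial mixing rates and $2d$ moments, where $d>1$ may be close to one.

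The only argument we know for that setting is the original one. It splits the failure of selection into four events and introduces three auxiliary ones. It replaces the inverse Gram matrix and the $T\times T$ residual projection by block diagonal approximations, and then bounds the noise and the penalty bias separately on each event. It also uses, without proof, a moment bound that is uniform over the $I(1)$ candidates.

In this paper we keep the noise and the bias together in one vector, and we use the inverse Gram matrix only through its norm. The signs of all relevant coefficients then follow from one inequality, and the KKT condition of each irrelevant variable reduces to one inner product. We also prove a moment bound for the $I(1)$ candidates. The only results on dependent processes that we quote are the scalar covariance inequalities and the invariance principle in fixed dimension.

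What we prove is a corrected statement. The printed theorem is vacuous, and its obvious repairs are false. We list the changes and give counterexamples that explain them.

Section \ref{model} describes the model and the estimator. Section \ref{asymp} states the results and compares them with the printed ones. Section \ref{examples} contains the counterexamples and Section \ref{conclusion} concludes. The theorems are proved in the appendix, which does not depend on Section \ref{examples}.

\section{Penalized Cointegration}\label{model}

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell_1$ and maximum norms, and $\|F\|_p=(\E|F|^p)^{1/p}$. The model is
\[
y_t=\beta_0'x_t+\gamma_0'z_t+u_t,\qquad x_t=x_{t-1}+v_t,\qquad x_0=0,\qquad t=1,\dots,T.
\]
In matrix form, $Y=W\theta_0+U$ with $W=(X,Z)$ and $\theta_0=(\beta_0',\gamma_0')'$. Let $S_1$ and $N_1$ index the $I(1)$ columns of $W$ with nonzero and zero coefficients, and let $S_2$ and $N_2$ do the same for the $I(0)$ columns. The set $S_i$ has $q_i$ elements and $N_i$ has $m_i$; empty blocks are omitted. We put $S=S_1\cup S_2$ and mark restriction to the relevant variables by the suffix $(1)$. The number $q_1$ is fixed, while $q_2$, $m_1$ and $m_2$ may grow. Thus $w_t=(u_t,v_t',z_t')'$ may depend on $T$, but the constants and mixing bounds below do not.

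\begin{assumption}[DGP]\label{a:dgp}
There are $d>1$, $K<\infty$ and $\tau_*>0$ such that:
\begin{enumerate}
\item $\{w_t\}$ is centered and weakly stationary, and $\|w_{jt}\|_{2d}\le K$ for all $j$ and $t$;
\item its $\phi$-mixing coefficients are bounded by $\phi_k$ with $\sum_k\phi_k^{1-1/(2d)}<\infty$, or its $\alpha$-mixing coefficients are bounded by $\alpha_k$ with $\sum_k\alpha_k^{1-1/d}<\infty$;
\item $\|T^{-1/2}\sum_{t\le T}z_{jt}u_t\|_{2d}\le K$ for $j\in S_2\cup N_2$;
\item if $q_2$ is unbounded, $\|T^{-1/2}\sum_{t\le T}(z_{it}z_{jt}-\E z_{it}z_{jt})\|_2\le K$ for $i,j\in S_2$;
\item the eigenvalues of $\Sigma_Z=\E z_t(1)z_t(1)'$ are at least $\tau_*$, and $\{v_t(1)\}$ is a fixed process with nonsingular long-run covariance matrix.
\end{enumerate}
\end{assumption}

Items 1--4 come from Assumption 1 of \citet{mendes2011}, with misprints removed and the mixing rates written out as in \citet{phillipsdurlauf1986}. Item 5 is the nondegeneracy used in the original proof, which applies the eigenvalue bound to $\Sigma_Z$ (it is printed for the long-run covariance) and inverts the limit of $T^{-2}X(1)'X(1)$. We do not need the original requirement that $u_t$ be uncorrelated with $v_t$.

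The estimator $\hat\theta$ minimizes
\begin{equation}\label{eq:adalasso}
|Y-W\theta|^2+\lambda_1\sum_{j\in S_1\cup N_1}\omega_j|\theta_j|+\lambda_2\sum_{j\in S_2\cup N_2}\omega_j|\theta_j|,
\end{equation}
where $\lambda_1,\lambda_2>0$ and the weights $\omega_j>0$ may depend on the data in any way.

\begin{assumption}\label{a:param}
There are $\beta_*,\gamma_*>0$ with $|\theta_{0j}|\ge\beta_*$ on $S_1$ and $|\theta_{0j}|\ge\gamma_*$ on $S_2$.
\end{assumption}

\begin{definition}[Sign Consistency]
Write $\hat\theta=_s\theta_0$ when $\sgn(\hat\theta_j)=\sgn(\theta_{0j})$ for every $j$, where $\sgn(0)=0$. Sign consistency means that the probability of this event tends to one.
\end{definition}

To put the two types of regressor on one scale, let $D_1=T$, $D_2=\sqrt T$ and $\mu_i=\lambda_i/D_i$. For a column $W_j$ with $j\in S_i\cup N_i$, define
\[
a_j=W_j/D_i,\qquad \xi_j=a_j'U,\qquad p_j=\mu_i\omega_j/2 .
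\]
Let $A_i$ have columns $a_j$, $j\in S_i$. Set $A=(A_1,A_2)$, $\Omega_{11}=A'A$, $D=\diag(D_1I_{q_1},D_2I_{q_2})$ and $s=\sgn(\theta_0(1))$. For $j\notin S$, the coefficients in the regression of $a_j$ on $A_1$ and $A_2$ are
\[
r_j=(r_{j1}',r_{j2}')'=\Omega_{11}^{-1}A'a_j .
\]

\begin{assumption}[Weak Irrepresentable Condition]\label{a:ic}
For some $\eta>0$, with probability tending to one, $\Omega_{11}$ is invertible, $|r_j's|\le\beta_*\omega_j-\eta$ for all $j\in N_1$, and $|r_j's|\le\gamma_*\omega_j-\eta$ for all $j\in N_2$.
\end{assumption}

From the two inequalities we shall use only the consequence
\begin{equation}\label{eq:lower}
\max_{j\notin S}\omega_j^{-1}=O_p(1).
\end{equation}
The next proposition is the standard KKT criterion \citep{zhaoyu2006,huangetal2008,wainwright2009}.

\begin{proposition}\label{p:kkt}
Let $\Omega_{11}$ be invertible, and put
\[
g=(g_1',g_2')'=(\xi_j-p_js_j)_{j\in S},\qquad h=\Omega_{11}^{-1}g,\qquad c_j=\xi_j-r_j'g\quad(j\notin S).
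\]
If $|h|<\sqrt T\min(\beta_*,\gamma_*)$ and $|c_j|<p_j$ for all $j\notin S$, then \eqref{eq:adalasso} has a unique minimizer, $\hat\theta=_s\theta_0$, and $D(\hat\theta(1)-\theta_0(1))=h$. Conversely, $\hat\theta=_s\theta_0$ implies $|c_j|\le p_j$ for all $j\notin S$.
\end{proposition}

\begin{proof}
In the variables $b_j=D_i\theta_j$ the criterion is $Q(b)=|Y-\sum_jb_ja_j|^2+2\sum_jp_j|b_j|$. Let $b^*$ be the true value of $b$ with $h$ added to its coordinates in $S$. The bound on $h$ gives $b^*$ the true signs. The inner product of $a_j$ with the residual $U-Ah$ is $p_js_j$ for $j\in S$ and $c_j$ for $j\notin S$. Since $|b_j^*+\delta_j|-|b_j^*|\ge s_j\delta_j$ on $S$,
\[
Q(b^*+\delta)-Q(b^*)\ge\Big|\sum_j\delta_ja_j\Big|^2+2\sum_{j\notin S}(p_j-|c_j|)|\delta_j|,
\]
which is positive for $\delta\ne0$. Conversely, at a minimizer with the true signs, the first order conditions on $S$ force $b=b^*$, and those outside $S$ read $|c_j|\le p_j$.
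\end{proof}

\section{Model Selection Consistency and Oracle Property}\label{asymp}

The remaining assumptions concern the penalties and the dimensions. Put $\kappa_1=m_1^{1/2}$ and $\kappa_2=m_2^{1/(2d)}$, and fix $0<\rho\le1$.

\begin{assumption}\label{a:rates}
As $T\to\infty$:
\begin{enumerate}
\item $\lambda_1=o(T^{1+\rho})$ and $\lambda_2=o(T^{(1+\rho)/2})$;
\item $q_2=o(T^{1/2})$;
\item $\kappa_1=o(\mu_1)$ and $\kappa_2=o(\mu_2)$, that is, $m_1T^2/\lambda_1^2\to0$ and $m_2^{1/d}T/\lambda_2^2\to0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:weights}
$\max_{j\in S_1}\omega_j=O_p(T^{-\rho})$ and $\max_{j\in S_2}\omega_j=O_p(T^{-\rho/2})$.
\end{assumption}

We have kept the original scaling of the weights, although only the products $\lambda_i\omega_j$ matter. For instance, if a pilot estimator $\theta^*$ has error $O_p(1/D_i)$ uniformly on $S_i\cup N_i$, then $\omega_j=|D_i\theta_j^*|^{-\rho}$ satisfies Assumption \ref{a:weights} and \eqref{eq:lower}.

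\begin{theorem}[Model Selection Consistency]\label{thm:modsel}
Let Assumptions \ref{a:dgp}--\ref{a:weights} hold. If $q_2$ is unbounded, assume also one of the following:
\begin{itemize}
\item[(a)] $q_2^{1/2}\kappa_2=o(\mu_2)$;
\item[(b)] $\max_{j\in N_2}|r_{j2}|_1/\omega_j=O_p(1)$ and $q_2^{1/(2d)}=o(\mu_2)$.
\end{itemize}
Then, with probability tending to one, $\hat\theta$ is unique and $\hat\theta=_s\theta_0$.
\end{theorem}

\begin{theorem}[Oracle Property]\label{thm:oracle}
Let $\tilde\theta$ be the OLS estimator in the regression of $Y$ on $W(1)$. If the conditions of Theorem \ref{thm:modsel} hold and $\lambda_2q_2^{1/2}/T^{(1+\rho)/2}\to0$, then
\[
|D(\hat\theta(1)-\tilde\theta)|=o_p(1).
\]
\end{theorem}

Apart from the reading of Assumption \ref{a:dgp} explained above, Theorem \ref{thm:modsel} corrects Theorem 1 of \citet{mendes2011} in three places.

\emph{The weights.} The printed Assumption 5 asks both that $\Pr(\max_{S_1}\omega_j<\beta_*^{-1})\to0$ and that $T^\rho\omega_j$ converge in law for $j\in S_1$. The second requirement makes that probability tend to $1$, so no model satisfies both. The original proof uses the limit $1$. We keep the second requirement and its $I(0)$ analogue, taken uniformly in $j$ as in that proof.

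\emph{The number of candidates.} The printed rates are $m_1=o(T^2/\lambda_1^2)$ and $m_2=o(T^d/\lambda_2^2)$. They allow penalties too small to remove any variable (Model 1 below). Assumption \ref{a:rates}.3 is exactly what the final estimates of the original proof require.

\emph{Unbounded $q_2$.} The original proof invokes Assumption \ref{a:ic} to bound $|r_{j2}'L\,\sgn(\gamma_0(1))|$ by $\omega_j$, using only that the diagonal matrix $L$ of relevant weights has entries in $(0,\gamma_*^{-1})$. If this bound holds for all such $L$, then $|r_{j2}|_1\le2\gamma_*\omega_j$, which gives the first part of (b). The second part follows from Assumption \ref{a:rates} whenever $q_2=O(m_2)$, so it adds something only if nearly all $I(0)$ candidates are relevant. Models 2 and 3 show that neither part can be deleted.

In other respects the theorems are stronger than the original ones. They allow $q_2=o(T^{1/2})$ in place of $o(T^{d/(2d+1)})$, and the $I(1)$ regressors may be endogenous. For $\rho=1$, the rates in Assumption \ref{a:rates} and (b) can be met for any $m_1=o(T^2)$ and $m_2=o(T^d)$. Theorem \ref{thm:oracle} has $q_2^{1/2}$ where the original has $q_2$. It transfers any limit law of the normalized oracle estimator to $\hat\theta(1)$. We do not claim the explicit law displayed in the original Theorem 2, whose variance is incorrect in general.\footnote{Take one regressor $z_t=e_t+e_{t-1}$, with all $e_t$ and $u_t$ independent standard normal. The limiting variance of OLS is $1/2$. The displayed formula uses the long-run variance of $z_t$ and gives $4/2^2=1$.}

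\section{Counterexamples}\label{examples}

The three models below have no $I(1)$ regressors, a case that \citet{mendes2011} explicitly includes. Each has one irrelevant regressor, indexed by $0$, and $q=q_2$ relevant ones with coefficients equal to $1$. We take $\gamma_*=1$ and $\eta=1/2$. In each model $u$ is uncorrelated with $z$ at all leads and lags, $z_t(1)$ is serially uncorrelated, and $q=o(T^{d/(2d+1)})$. By Proposition \ref{p:kkt}, selection fails when $|c_0|>p_0$, where
\[
c_0=(\xi_0-r_0'\xi_S)+r_0'p_S,\qquad \xi_S=(\xi_j)_{j\in S},\quad p_S=(p_j)_{j\in S}.
\]

\medskip\noindent\textbf{Model 1} (the printed rates).
Let $q=1$ and let all $u_t,z_{0t},z_{1t}$ be independent standard normal. Take $d=2$, $\rho=1/2$, $\lambda_2=T^{1/4}$, $\omega_1=T^{-1/4}$ and $\omega_0=1$. Since $r_0=o_p(1)$, Assumptions \ref{a:dgp}--\ref{a:weights} hold with the printed rates in place of \ref{a:rates}.3. But $c_0$ is asymptotically standard normal and $p_0\to0$, so $\Pr(\hat\theta=_s\theta_0)\to0$.

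\medskip\noindent\textbf{Model 2} (without the first part of (b)).
Let $q=2\lfloor T^{1/4}\rfloor$ and let all $u_t,e_t,z_{1t},\dots,z_{qt}$ be independent standard normal. Put $z_{0t}=b'z_t(1)+e_t$ with $b_j=(-1)^j/\sqrt q$, and take
\[
d=4,\quad\rho=1/8,\quad\mu_2=T^{1/20},\quad\omega_0=1,\quad\omega_j=T^{-1/16}(2+(-1)^j)\quad(1\le j\le q).
\]
Given $Z(1)$, the vector $r_0$ is normal with mean $b$ and covariance $\Omega_{11}^{-1}/T$, and $|\Omega_{11}-I|=o_p(1)$. As $b's=0$, we get $r_0's=o_p(1)$. So Assumptions \ref{a:dgp}--\ref{a:weights} and the second part of (b) hold. In the same way,
\[
r_0'p_S/p_0=T^{-1/16}(\sqrt q+o_p(1))\to\infty .
\]
Given $Z$, the term $\xi_0-r_0'\xi_S=(a_0-Ar_0)'U$ is centered normal with variance at most $|a_0|^2=O_p(1)$. Hence $\Pr(\hat\theta=_s\theta_0)\to0$.

\medskip\noindent\textbf{Model 3} (without the second part of (b)).
Let $k=\lfloor T^{1/3}\rfloor$, $M=\lfloor\log T\rfloor$ and $q=kM$, and divide $\{1,\dots,q\}$ into $M$ blocks of size $k$. With probability $1/T$ let $\chi_t$ be the indicator vector of a uniformly chosen block, and otherwise let $\chi_t=0$. Let $e_t$ be standard normal $q$-vectors and $\epsilon_{1t},\epsilon_{2t},\epsilon_{3t}$ symmetric signs. All these variables are independent. With $J_t=1\{\chi_t\ne0\}$, put
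\[
z_t(1)=e_t+T^{1/4}\epsilon_{1t}(\chi_t+\chi_{t-1}),\quad
z_{0t}=T^{5/12}\epsilon_{2t}J_t(1-J_{t-1}),\quad
u_t=(MT)^{1/4}\epsilon_{3t}J_{t-1}.
\]
Take $d=6/5$, $\rho=1/2$, $\mu_2=M^{1/8}$, $\omega_0=1+|r_0|_1$ and $\omega_j=T^{-1/4}$ for $j\ge1$.

The process is stationary and $1$-dependent. The moments $\E|z_{0t}|^{2d}$, $\E|u_t|^{2d}$ and $\E z_{jt}^4$, $j\ge1$, are bounded, and $|\Sigma_Z-I|\le4k/\sqrt T$. Therefore $|\Omega_{11}-I|=O_p(q/\sqrt T)$. We have $\xi_0=0$. For $j\ge1$ we have $\E(z_{jt}u_t)^2=O(1)$ and $\E(z_{jt}u_t)^4=O(T)$, so averaging over the signs $\epsilon_{3t}$ gives $\E\xi_j^4\le3\E(T^{-1}\sum_tz_{jt}^2u_t^2)^2=O(1)$. Thus Assumptions \ref{a:dgp}--\ref{a:weights} and the first part of (b) hold.

With probability tending to $1/e$, exactly one of $J_0,\dots,J_T$ is nonzero and its index $\tau$ lies in $\{1,\dots,T-1\}$. On this event
\[
A'a_0=\pm T^{-1/3}(\chi_\tau\pm T^{-1/4}e_\tau),\qquad
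\xi_S=\pm M^{1/4}(\chi_\tau\pm T^{-1/4}e_{\tau+1}),
\]
where $|\chi_\tau|^2=k$ and $T^{-1/4}(|e_\tau|+|e_{\tau+1}|)=o_p(1)$. Hence $r_0=\pm T^{-1/3}(\chi_\tau+\Delta)$ with $|\Delta|=O_p(M)$. It follows that $|r_0|_1=1+o_p(1)$ and $|c_0|=M^{1/4}(1+o_p(1))$, whereas $p_0=M^{1/8}(1+o_p(1))$. So $\limsup\Pr(\hat\theta=_s\theta_0)\le1-1/e$.

\section{Conclusion}\label{conclusion}

Once its hypotheses are corrected, the selection theorem of \citet{mendes2011} follows from the KKT conditions, a lower bound on one eigenvalue, and moment bounds for sample cross products. The proof also shows where irrepresentability matters. Under Assumption \ref{a:weights} it enters only for the $I(0)$ candidates, and only when the number of relevant $I(0)$ variables grows. In all other cases a lower bound on the weights of the irrelevant variables is enough.

\appendix
\section{Proof of Theorems \ref{thm:modsel} and \ref{thm:oracle}}

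We quote two classical facts, both valid under Assumption \ref{a:dgp}. The first is the invariance principle: $T^{-1/2}x_{\lfloor T\cdot\rfloor}(1)$ converges weakly to a Brownian motion $B$ whose covariance is the long-run covariance of $v_t(1)$ \citep[Corollary 2.2]{phillipsdurlauf1986}. The second is the covariance inequality. If $F$ is a scalar function of $w_1,\dots,w_t$ and $H$ is a centered scalar function of $w_{t+k}$, $k\ge1$, then
\begin{equation}\label{eq:cov}
|\E F'H|\le\psi_k\|F\|_{2d}\|H\|_{2d},\qquad\sum_k\psi_k<\infty,
\end{equation}
with $\psi_k=8\alpha_k^{1-1/d}$ or $\psi_k=2\phi_k^{1-1/(2d)}$ \citep[Corollary A.2 and Theorem A.6]{hallheyde1980}.

Inequality \eqref{eq:cov} extends to vectors of any dimension, with $\psi_k$ multiplied by a constant depending only on $d$, by the Gaussian averaging of \citet{mz1939}. Indeed, for an independent standard normal vector $\varepsilon$ we have $F'H=\E_\varepsilon(\varepsilon'F)(\varepsilon'H)$ and $\E_\varepsilon\|\varepsilon'F\|_{2d}^{2d}=C_d\|F\|_{2d}^{2d}$. Apply the scalar inequality for fixed $\varepsilon$, and then H\"older's inequality in $\varepsilon$.

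The first lemma gives the usual orders of magnitude for integrated series \citep{phillipsdurlauf1986,hansen1992} with constants that do not depend on the dimension. Its proof applies the telescoping device of \citet{rio1995} to a smoothed square of a Kor\'anyi-type gauge. Homogeneous norms of this kind are used for independent increments by \citet{bfh2009}.

\begin{lemma}\label{l:sums}
Let $e_t$ and $f_t$ be centered vector functions of $w_t$ with $\|e_t\|_{2d},\|f_t\|_{2d}\le1$. Put $P_t=\sum_{l\le t}e_l$ and $R_t=\sum_{l\le t}P_lf_l'$. Then $\E|P_t|^2+\E|R_t|\le Ct$, where $C$ depends only on $d$ and the mixing bounds.
\end{lemma}

\begin{proof}
For a vector $P$ and a matrix $R$, define a scalar and a stacked vector by
\[
\Phi=(1+|P|^4+|R|^2)^{1/2},\qquad G=\Phi^{-1}\big(2|P|^2P,\ R'P\big).
\]
Then $|P|^2\le\Phi$, $|R|\le\Phi$ and $|G|^2\le4\Phi$. Along a path with $\dot P=e$ and $\dot R=Pf'$, and with $\zeta=(e,f)$, differentiation gives
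\[
\dot\Phi=G'\zeta,\qquad
\Phi\dot G=\big(4(P'e)P+2|P|^2e,\ |P|^2f+R'e\big)-(G'\zeta)G .
\]
Hence $|\dot G|\le12|\zeta|$. Move from $(P_{t-1},R_{t-1})$ to $(P_t,R_t)$ by following $\zeta=(e_t,0)$ and then $\zeta=(0,f_t)$, each for one unit of time. With $\zeta_t=(e_t,f_t)$ and $\ell_t=|e_t|+|f_t|$, the values of $G$ and $\Phi$ at the two endpoints satisfy
\[
|G_t-G_{t-1}|\le12\ell_t,\qquad \Phi_t-\Phi_{t-1}\le G_{t-1}'\zeta_t+12\ell_t^2 .
\]
Since $G_0=0$ and $\|\ell_t\|_{2d}\le2$, inequality \eqref{eq:cov} yields
\[
\E G_{t-1}'\zeta_t=\sum_{l=1}^{t-1}\E(G_l-G_{l-1})'\zeta_t\le48\sum_k\psi_k .
\]
Summing the increments gives $\E\Phi_t\le1+48t(1+\sum_k\psi_k)$.
\end{proof}

\begin{lemma}\label{l:orders}
Let Assumption \ref{a:dgp} hold and let $q_2=o(T^{1/2})$. Write $\xi_{S_i}=(\xi_j)_{j\in S_i}$, and let $1/\nu$ be the smallest eigenvalue of $\Omega_{11}$. Then
\begin{itemize}
\item[(i)] $\max_{j\in N_i}(|a_j|+|\xi_j|)=O_p(\kappa_i)$ for $i=1,2$;
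\item[(ii)] $|\xi_{S_1}|=O_p(1)$, $|\xi_{S_2}|=O_p(q_2^{1/2})$ and $|\xi_{S_2}|_\infty=O_p(q_2^{1/(2d)})$;
\item[(iii)] $|A_2'A_1|=O_p(\sqrt{q_2/T})$ and $\max_{j\in N_1}|A_2'a_j|=O_p(\kappa_1\sqrt{q_2/T})$;
\item[(iv)] $\nu=O_p(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
If each of the $m$ entries of a vector $V$ has $L^{2d}$ norm at most $K$, then
\begin{equation}\label{eq:vec}
\|V\|_{2d}\le Km^{1/2},\qquad \E|V|_\infty^{2d}\le K^{2d}m .
\end{equation}
For $I(0)$ columns, $\|\xi_j\|_{2d}\le K$ by assumption and $\|a_j\|_{2d}\le K$ by \eqref{eq:vec}. Applying \eqref{eq:vec} again gives (i) and (ii) for these columns.

Let $X_J$ consist of any $m$ columns of $X$. Apply Lemma \ref{l:sums} to the corresponding entries of $v_t$, paired with $u_t$ or with $z_t(1)$ and normalized by \eqref{eq:vec}. For a constant $C$ this gives
\[
\E|X_J|^2\le CmT^2,\qquad\E|X_J'U|\le Cm^{1/2}T,\qquad\E|X_J'Z(1)|\le C(mq_2)^{1/2}T .
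\]
Taking $J=S_1$ and $J=N_1$ proves (iii) and the rest of (i) and (ii).

For (iv), we have $|A_2'A_2-\Sigma_Z|=o_p(1)$. If $q_2$ is unbounded, this holds because its second moment is at most $K^2q_2^2/T$. If $q_2$ is bounded, truncate $z_{it}z_{jt}$ at level $T^{1/4}$. This changes its average by $O(T^{(1-d)/4})$ in $L^1$, and the truncated average has variance $O(T^{-1/2})$ by \eqref{eq:cov}. Together with (iii), we obtain $|\Omega_{11}-\diag(A_1'A_1,\Sigma_Z)|=o_p(1)$. The eigenvalues of $\Sigma_Z$ are at least $\tau_*$. Finally $A_1'A_1\Rightarrow\int_0^1BB'$, which is almost surely positive definite because the path of $B$ lies in no hyperplane.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:modsel}]
We check the two conditions of Proposition \ref{p:kkt}. Assumptions \ref{a:rates}.1 and \ref{a:weights} give $\max_{j\in S}p_j=o_p(1)$. So $g_1$ and $g_2$ obey the same bounds as $\xi_{S_1}$ and $\xi_{S_2}$ in Lemma \ref{l:orders}(ii), and
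\[
|h|\le\nu|g|=O_p(1+q_2^{1/2})=o_p(\sqrt T).
\]

It remains to show that $c_j/p_j=o_p(1)$. This and all the following bounds are uniform in $j\in N_i$. By \eqref{eq:lower}, any term of order $o_p(\mu_i)$ is negligible against $p_j$. Since $Ar_j$ is an orthogonal projection of $a_j$, we have $|r_j|\le\nu^{1/2}|a_j|=O_p(\kappa_i)$. Thus in
\[
c_j=\xi_j-r_{j1}'g_1-r_{j2}'g_2
\]
the first two terms are $O_p(\kappa_i)=o_p(\mu_i)$, and only $r_{j2}'g_2$ is left.

For $j\in N_1$, the normal equation $A_2'A_2r_{j2}=A_2'a_j-A_2'A_1r_{j1}$ and Lemma \ref{l:orders}(iii) give
\[
|r_{j2}'g_2|\le\nu\big(|A_2'a_j|+|A_2'A_1|\,|r_{j1}|\big)|g_2|=O_p(\kappa_1q_2/\sqrt T)=o_p(\mu_1).
\]
For $j\in N_2$, under (a), which is automatic when $q_2$ is bounded,
\[
|r_{j2}'g_2|\le|r_{j2}|\,|g_2|=O_p(\kappa_2q_2^{1/2})=o_p(\mu_2).
\]
Under (b) we have instead
\[
|r_{j2}'g_2|\le|r_{j2}|_1|g_2|_\infty=\omega_j\,O_p(q_2^{1/(2d)})=p_j\,o_p(1).\qedhere
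\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

\begin{proof}
The OLS estimator satisfies $D(\tilde\theta-\theta_0(1))=\Omega_{11}^{-1}A'U$. We have just shown that the conditions of Proposition \ref{p:kkt} hold with probability tending to one. On that event,
\[
|D(\hat\theta(1)-\tilde\theta)|=\big|\Omega_{11}^{-1}(p_js_j)_{j\in S}\big|
\le\nu\Big(\sum_{j\in S}p_j^2\Big)^{1/2}
=O_p\Big(\frac{\lambda_1}{T^{1+\rho}}+\frac{\lambda_2q_2^{1/2}}{T^{(1+\rho)/2}}\Big)=o_p(1).\qedhere
\]
\end{proof}

\end{document}
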